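# Learning Budgeted Prediction Intervals from Thresholds

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how many examples are needed to learn an interval predictor whose average size must stay within a budget $B$. Rosenfeld, Mansour and Yom-Tov proposed to measure the difficulty of this task by the VC dimension $k$ of the *thresholds* of the functions that define the interval boundaries. This quantity is now known not to bound the VC dimension of the interval loss, and later work replaced it with other assumptions.

We show that it nevertheless controls learnability whenever the budget is positive. For labels in $[0,1]$ and arbitrary distributions, the worst-case sample complexity of reaching excess error $\epsilon$ without overspending is $\Theta\big(k\log^2(1/\epsilon)/(B\epsilon^2)\big)$. For monotone boundaries on the line it is $\Theta\big(\log^{3/2}(1/\epsilon)/(B\epsilon^2)\big)$. Both results are tight up to universal constants, and the lower bounds hold for improper and randomized interval predictors.

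## 1 Introduction

A prediction interval should be short and should usually contain the label. Rosenfeld, Mansour and Yom-Tov [14] turned these two demands into a learning problem. One fixes a base class $\mathcal B$ of real functions and a budget $B$. Among predictors $x\mapsto[b_\ell(x),b_u(x)]$ with $b_\ell,b_u\in\mathcal B$ and average size at most $B$, one seeks the predictor that misses the label least often.

Their statistical message was that this is about as hard as classification with the thresholds $\mathbf 1\{b(x)\ge\theta\}$. It rests on the claim that if these thresholds have VC dimension $k$, then the interval loss has VC dimension at most $10k$. Chen et al. [7] pointed out that this claim fails in general, and analyzed other classes instead.

That leaves the message itself unsettled. *Does the VC dimension of thresholds bound the sample complexity of budgeted intervals, even when the loss has infinite VC dimension?* With zero budget it does not. We show that with any positive budget it does, and that the worst-case sample complexity has order
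$$\frac{k\log^2(1/\epsilon)}{B\epsilon^2}.$$

The result has three notable features. First, it needs no density or margin assumption, because the budget supplies one. Widening a predictor by $t$ on average can be paid for by abstaining on about a $t/B$ fraction of the examples. So a strip of average size $t$ just outside an optimal predictor cannot hold much more than $t/B$ of the labels. Second, the logarithms are necessary, since a class with simple thresholds can pose a separate learning problem at each of $\log(1/\epsilon)$ scales. Third, the power of the logarithm depends on the geometry of the class. For monotone functions it is exactly $3/2$.

Sec. 2 reviews earlier work, and Sec. 3 defines the problem and explains why uniform convergence is unavailable. Sec. 4 describes the learner. Sec. 5 proves the upper bounds (Sec. 5.1) and the lower bounds (Secs. 5.2 and 5.3). Sec. 6 discusses what remains open.

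## 2 Related Work

The closest work is that of Chen et al. [7]. They trace the gap in [14] to an example of Dudley [8] separating VC-major from VC-subgraph classes. They then prove joint guarantees on coverage and size for VC-subgraph classes and for classes that are Lipschitz in a finite-dimensional parameter, under assumptions on the conditional density. Guarantees for minimum-volume sets [13, 16] likewise rest on uniform control of empirical probabilities. Our hypothesis provides no such control.

For classes that are not VC-subgraph, the usual remedy is to widen the intervals. This appears in the theory of approximate interpolation [5] and in the coverage bounds of Fan, Ge and Mukherjee [9]. In our setting the affordable widening is about $B\epsilon$. A Rademacher bound for a ramp loss at that scale gives sample complexity $O(k/(B^2\epsilon^4))$. Rounding to a grid at that scale and applying the VC bound gives $O(k/(B\epsilon^3))$. We know of no better bound in the literature, and of no lower bound for this problem that exhibits the logarithms.

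The dimension we use is the $V$-dimension of Alon et al. [3], who relate it to fat-shattering. Fat-shattering yields sharp entropy and uniform convergence bounds for real-valued classes [15, 1, 4]. The general case of our Lemma 4 also follows from [15], though we give a direct proof. These results concern the boundary functions rather than the discontinuous interval loss.

The exponent $3/2$ is the square of the rate $\log^{3/4}$ familiar from the matching theorem of Leighton and Shor [11]. Our monotone upper bound uses Talagrand's ellipsoid theorem [17]. Our monotone lower bound adapts the multiscale zigzag curves of the matching literature [2, 11]. Trading coverage for size by random abstention is also not new; see [12] for a critical discussion.

## 3 Thresholds vs. Subgraphs

Let $D$ be a distribution on $\mathcal X\times[0,1]$ and let $\mathcal B$ be a class of functions $\mathcal X\to[0,1]$. Real-valued classes may be clipped to this range. We assume the usual measurability conditions.

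The **threshold dimension** of $\mathcal B$ is
$$\sup_\theta\ \mathrm{VC}\big(\{\{x:b(x)\ge\theta\}:b\in\mathcal B\}\big).$$
Using $>$ in place of $\ge$ gives the same number, since a finite shattered set tolerates a small shift of $\theta$. Pooling all values of $\theta$ into one family can only increase the dimension, so our upper bound covers that convention too.

Let $\mathcal F(\mathcal B)$ consist of the predictors $[b_\ell,b_u]$ with $b_\ell,b_u\in\mathcal B$. An interval with reversed endpoints is empty. Define
$$\mathcal L(f)=\mathbb P[Y\notin f(X)],\qquad W(f)=\mathbb E|f(X)|,$$
$$\mathrm{OPT}=\inf\{\mathcal L(f):f\in\mathcal F(\mathcal B),\ W(f)\le B\},$$
with $\mathrm{OPT}=1$ if no predictor is feasible.

A learner may return any interval predictor $f$, possibly randomized, in which case $\mathcal L$ and $W$ also average over its randomness. It *succeeds* if
$$W(f)\le B\qquad\text{and}\qquad \mathcal L(f)\le \mathrm{OPT}+\epsilon .$$
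We write $m_{\mathcal B}(B,\epsilon,\delta)$ for the smallest sample size at which some learner succeeds with probability at least $1-\delta$ for every $D$.

The interval loss compares $b(x_i)$ with a label $y_i$ that changes with $i$. The counting argument of [14] is therefore valid when $k$ is the VC dimension of the *subgraphs* of $\mathcal B$, which covers their linear predictors. Thresholds can be far simpler than subgraphs. Nondecreasing functions on the line have threshold dimension one, yet two things go wrong for them.

* **Empirical risk minimization can fail at every budget.** Let $X$ be uniform on $[0,1]$ and $Y=X$. A step function through the sample, used as both boundaries, has zero size and zero training error. Its test error is one, while $\mathrm{OPT}=0$.
* **Every learner fails at budget zero.** Let $X$ be uniform on $\{1,\dots,n\}$, and give point $i$ the label $(2i-\sigma_i)/(2n)$ for random bits $\sigma_i$. Again $\mathrm{OPT}=0$, but a point prediction errs at each unseen $i$ with probability at least $1/2$.

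## 4 Method

Fix $B\in(0,1]$ and $\epsilon\in(0,1/2]$, and put $\eta=\epsilon/12$. Let $\gamma$ be the largest power of two not exceeding $B\eta$. Let $w$ be the largest power of two not exceeding $\min\{1,B/\eta\}$. We add the zero function to $\mathcal B$. This raises the threshold dimension by at most one and cannot increase $\mathrm{OPT}$.

### 4.1 Learning Objective

Write $\lfloor\cdot\rfloor_\gamma$ and $\lceil\cdot\rceil_\gamma$ for rounding to multiples of $\gamma$. Neither operation increases the threshold dimension. For $s\ge1$, let $\mathcal F_s$ consist of the predictors
$$\Big[\min_{i\le s}\lfloor b_i\rfloor_\gamma,\ \max_{s<i\le 2s}\lceil b_i\rceil_\gamma\Big],\qquad b_1,\dots,b_{2s}\in\mathcal B,$$
each regarded as a pair of boundary functions. If $f=[\ell,u]$ and $g=[\ell',u']$ lie in $\mathcal F_s$, their *join* $f\vee g=[\min(\ell,\ell'),\max(u,u')]$ contains both and lies in $\mathcal F_{2s}$.

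We measure size by the truncated, normalized quantity
$$T(f)=\frac1B\,\mathbb E\min\{|f(X)|,w\}.$$
Let $\hat{\mathcal L}$ and $\hat T$ be the empirical versions of $\mathcal L$ and $T$. The learner computes a minimizer $(\hat s,\hat f)$ of
$$\hat{\mathcal L}(f)+\big(\hat T(f)-1\big)_+ + s\eta\qquad\text{over } s\ge1,\ f\in\mathcal F_s. \tag{1}$$
The minimum is attained, because grid-valued predictors have finitely many restrictions to the sample. Minimizing over all $s$ allows us to compare $\hat f$ with its own joins.

### 4.2 Meeting the Budget

Put $\rho=\min\{1,\,1/(\hat T(\hat f)+\hat s\eta/2)\}$. At a new point $x$ with $|\hat f(x)|\le w$, the final predictor returns $\hat f(x)$ with probability $\rho$. In all other cases it returns the empty interval.

Some randomization is needed to meet a budget exactly. Suppose $B=1/2$, the label is a fair bit at a point $x_1$, and it is zero elsewhere. If $\mathbb P[X=x_1]=1/2$, a deterministic predictor with error below $1/4$ must cover $[0,1]$ at $x_1$. That predictor overspends when $\mathbb P[X=x_1]$ is larger by an undetectably small amount.

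## 5 Theoretical Analysis

Throughout, $C,c,\epsilon_0$ are positive universal constants, and $C,c$ may change from line to line.

**General classes.** The threshold dimension determines the worst-case sample complexity.

**Theorem 1.**

(a) *If $\mathcal B$ has threshold dimension at most $k$, where $k\ge1$, then for all $B\in(0,1]$ and $\epsilon,\delta\in(0,1/2]$,*
$$m_{\mathcal B}(B,\epsilon,\delta)\le C\,\frac{k\log^2(1/\epsilon)+\log(1/\delta)}{B\epsilon^2}.$$

(b) *For every $k\ge5$ and $B\in(0,1/2]$ there is a class of threshold dimension at most $k$ such that, for all $\epsilon\le\epsilon_0$,*
$$m_{\mathcal B}(B,\epsilon,1/2)\ge c\,\frac{k\log^2(1/\epsilon)}{B\epsilon^2}.$$

**Monotone classes.** Let $\mathcal M_k$ be the class of functions $\{1,\dots,k\}\times\mathbb R\to[0,1]$ that are nondecreasing in the second argument. Its thresholds have VC dimension $k$, even when all $\theta$ are pooled.

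**Theorem 2.** *For all $k\ge1$, $B\in(0,1/2]$, $\epsilon\le\epsilon_0$ and $\delta\le1/2$,*
$$c\,\frac{k\log^{3/2}(1/\epsilon)}{B\epsilon^2}\ \le\ m_{\mathcal M_k}(B,\epsilon,\delta)\ \le\ C\,\frac{k\log^{3/2}(1/\epsilon)+\log(1/\delta)}{B\epsilon^2}.$$

The learner of Sec. 4 attains both upper bounds.

### 5.1 Upper Bounds

We use two facts about a class of threshold dimension at most $k$. Both are proved in the supplementary material. Set $\beta=1$ in general and $\beta=1/2$ when $\mathcal B=\mathcal M_k$.

**Lemma 3.** *For any $n$ points and $q$ thresholds, the number of arrays $(\mathbf 1\{b(x_i)\ge\theta_j\})_{i,j}$ with $b\in\mathcal B$ is at most $\exp\big(Ckq\log(2+n/(kq))\big)$.*

**Lemma 4.** *For every distribution $\mu$ on $\mathcal X$ there are sets of functions $\mathcal N_0,\mathcal N_1,\dots$ with $\log|\mathcal N_n|\le Ck2^n$ and the following property. If $e_n(b)$ is the $L_1(\mu)$ distance from $b$ to $\mathcal N_n$, then*
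$$\sum_{n\in I}2^ne_n(b)\le C|I|^\beta$$
*for every $b\in\mathcal B$ and every finite set $I$ of indices.*

Put $\lambda=\log(1/\eta)$. Both lemmas remain true when $k$ is increased, so we may assume $\log(1/\delta)\le k\lambda^{1+\beta}$. It then suffices to prove success with
$$m=\Big\lceil \frac{Ak\lambda^{1+\beta}}{B\eta^2}\Big\rceil$$
examples. We will choose a small universal constant $a\le1/9$ and then a large universal constant $A$. Constants denoted $C$ in the proofs of Lemmas 5–7 depend on neither.

Write $P$ and $P_m$ for the true and empirical measures, and $g\setminus f$ for the set $\{(x,y):y\in g(x),\ y\notin f(x)\}$.

**Lemma 5.** *If $A$ is large enough in terms of $a$, then with probability at least $1-\delta/2$, for all $s\ge1$ and $f,g\in\mathcal F_s$,*
$$|(P_m-P)(g\setminus f)|\le a\big(P(g\setminus f)+s\eta\big), \tag{2}$$
$$|\hat T(f)-T(f)|\le a\eta\big(s+T(f)\big). \tag{3}$$

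*Proof.* We use the relative VC inequality [6, Theorem 5.1]. For a family of sets with growth function $\Pi$, with probability at least $1-\delta'$ every member $U$ satisfies
$$|(P_m-P)U|\le C\big(\sqrt{\kappa\,PU}+\kappa\big),\qquad \kappa=\frac{\log\Pi(2m)+\log(8/\delta')}{m}.$$
We apply it to two families for each $s$, with $\delta'=\delta2^{-s-2}$. Note that $\log(8/\delta')\le Csk\lambda^{1+\beta}$. Let $\zeta=(\log A)/A$.

The set $g\setminus f$ is determined by comparing $4s$ rounded functions with $1/\gamma$ thresholds. By Lemma 3,
$$\log\Pi(2m)\le C\frac{sk}{\gamma}\log\Big(2+\frac{2m\gamma}{k}\Big)\le C\,\frac{sk\lambda\log A}{B\eta}.$$
Hence $\kappa\le C\zeta s\eta$, which gives (2) with $C\sqrt\zeta$ in place of $a$.

For (3), let $t$ range over $\gamma/2,\,3\gamma/2,\dots,w-\gamma/2$, and let $U_{f,t}$ be the set of $x$ for which $f(x)$ meets $t+w\mathbb Z$. A grid interval $I$ contains $|I|/\gamma$ consecutive midpoints of grid cells, and these occupy $\min\{|I|,w\}/\gamma$ residues modulo $w$. Therefore
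$$T(f)=\frac wB\operatorname{avg}_t PU_{f,t},$$
and likewise for $\hat T$.

For fixed $t$, the set $U_{f,t}$ is determined by comparing $2s$ rounded functions with $1/w$ thresholds. Since $w\le B/\eta$, the family of all $U_{f,t}$ satisfies
$$\log\Pi(2m)\le\log\frac w\gamma+C\frac{sk}{w}\log\Big(2+\frac{2mw}{k}\Big)\le C\,\frac{sk\lambda\log A}{w}.$$
Thus $w\kappa/B\le C\zeta s\eta^2$. Averaging over $t$ with Jensen's inequality gives
$$|\hat T(f)-T(f)|\le C\big(\eta\sqrt{\zeta sT(f)}+\zeta s\eta^2\big)\le C\sqrt\zeta\,\eta\,(s+T(f)).$$
Finally, take $A$ so large that $C\sqrt\zeta\le a$. ∎

The next step shows that optimality can replace a density bound. For $f=[\ell,u]$ and $g=[\ell',u']$, define
$$d(f,g)=\frac1B\,\mathbb E\big(|\ell-\ell'|+|u-u'|\big).$$
Call $f\in\mathcal F_s$ **stable** if
$$P(g\setminus f)\le3\big(d(f,g)+s\eta\big)\qquad\text{for every }g\in\mathcal F_s.$$
Let $\mathcal G_s$ be the set of stable members of $\mathcal F_s$. It depends on $D$ but not on the sample.

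**Lemma 6.** *On the event of Lemma 5, $T(\hat f)\le3$ and $\hat f\in\mathcal G_{\hat s}$.*

*Proof.* Write $s=\hat s$. The predictor $[0,0]$ has objective at most $1+\eta$, so $\hat T(\hat f)\le2$ and $s\eta\le2$. Then (3) gives $T(\hat f)\le3$.

Take $g\in\mathcal F_s$, and put $h=\hat f\vee g$ and $d=d(\hat f,g)$. We have $T(h)\le T(\hat f)+d$, so by (3),
$$0\le\hat T(h)-\hat T(\hat f)\le d+a\eta(2s+3+d)+a\eta(s+3)\le2d+s\eta.$$
Comparing $(s,\hat f)$ with $(2s,h)$ in (1) yields
$$P_m(g\setminus\hat f)\le\hat{\mathcal L}(\hat f)-\hat{\mathcal L}(h)\le2d+2s\eta.$$
By (2), $(1-a)P(g\setminus\hat f)\le2d+(2+a)s\eta$. This implies stability, since $a\le1/9$. ∎

Stability controls only the mass just outside a predictor. Between two stable predictors, however, it applies in both directions: their losses differ with probability at most $6(d+s\eta)$. This permits chaining within $\mathcal G_s$.

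**Lemma 7.** *For suitable $a$ and $A$, with probability at least $1-3\delta/4$ the event of Lemma 5 holds and*
$$|\hat{\mathcal L}(f)-\mathcal L(f)|\le s\eta/2\qquad\text{for all } s\ge1,\ f\in\mathcal G_s.$$

*Proof.* Let $n$ range from $n_0=\lceil\log_2(1/B)\rceil$ to $n_1=\log_2(1/\gamma)$. There are at most $C\lambda$ such indices. Apply Lemma 4 to the marginal of $X$. For $f\in\mathcal G_s$ built from $b_1,\dots,b_{2s}$, put $d_n=B^{-1}\sum_ie_n(b_i)$. Then
$$d_n\le Cs2^{n_0-n},\qquad \sum_n2^nd_n\le Cs\lambda^\beta/B.$$

Replacing each rounded $b_i$ by the member of $\mathcal N_n$ nearest to $b_i$ moves $f$ by at most $d_n+2s\eta$ in the metric $d$. At most $\exp(Csk2^n)$ predictors arise in this way. For each of them, fix a member of $\mathcal G_s$ whose distance from it is within $s\eta$ of the infimum. This assigns to $f$ a predictor $f_n\in\mathcal G_s$, taken from a deterministic set of size $\exp(Csk2^n)$, with
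$$d(f,f_n)\le2d_n+5s\eta.$$

Let $\xi_{n_0}$ be the loss function of $f_{n_0}$, and set $v_{n_0}=1$. For $n>n_0$, let $\xi_n$ be the loss of $f_n$ minus that of $f_{n-1}$, and set $v_n=C(d_n+d_{n-1}+s\eta)$. Stability gives $P\xi_n^2\le v_n$. Moreover,
$$v_n\le Cs2^{n_0-n},\qquad\sum_n2^nv_n\le Cs\lambda^\beta/B. \tag{4}$$

Apply Bernstein's inequality to every possible $\xi_n$, allotting total failure probability $\delta2^{-s-n-3}$ to the pair $(s,n)$. With probability at least $1-\delta/4$, for all $s$, $n$ and $f$,
$$|(P_m-P)\xi_n|\le C\Big(\sqrt{\frac{v_nH_n}{m}}+\frac{H_n}{m}\Big),\qquad H_n=sk2^n+\log(1/\delta).$$
By (4), Cauchy–Schwarz and $\lambda\le1/\eta$,
$$\sum_n\sqrt{v_nH_n}\le\Big(C\lambda sk\sum_n2^nv_n\Big)^{1/2}+C\sqrt{s\log(1/\delta)}\le Cs\sqrt{\frac{k\lambda^{1+\beta}}{B}},$$
$$\sum_nH_n\le C\,\frac{sk\lambda^{1+\beta}}{B\eta}.$$
Summing over $n$ gives $|\hat{\mathcal L}(f_{n_1})-\mathcal L(f_{n_1})|\le Cs\eta/\sqrt A$.

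It remains to pass from $f_{n_1}$ to $f$. Their distance is at most $Cs\eta$ and both are stable, so $f\setminus f_{n_1}$ and $f_{n_1}\setminus f$ each have probability at most $Cs\eta$. By (2), these two sets contribute at most $Cas\eta$. Choose $a$, and then $A$, so that $C(a+A^{-1/2})\le1/2$. ∎

*Proof of the upper bounds in Theorems 1 and 2.* Fix a feasible predictor with error at most $\mathrm{OPT}+\eta$, and round it outward to $f^\circ\in\mathcal F_1$. Then $T(f^\circ)\le1+2\eta$. By Hoeffding's inequality, $\hat{\mathcal L}(f^\circ)\le\mathrm{OPT}+2\eta$ with probability at least $1-\delta/4$. Assume this and the event of Lemma 7. By (3), $\hat T(f^\circ)\le1+3\eta$, so the minimum of (1) is at most $\mathrm{OPT}+6\eta$.

By (3) and Lemma 6, $T(\hat f)\le\hat T(\hat f)+\hat s\eta/2$. The final predictor therefore has expected size at most $\rho BT(\hat f)\le B$.

Next, $\mathbb P[|\hat f(X)|>w]\le6\eta$. Indeed, this probability is zero if $w=1$. Otherwise $w>B/(2\eta)$, and it is at most $BT(\hat f)/w$. By Lemmas 6 and 7, the final error is at most
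$$\mathcal L(\hat f)+(1-\rho)+6\eta\le\hat{\mathcal L}(\hat f)+\big(\hat T(\hat f)-1\big)_++\hat s\eta+6\eta\le\mathrm{OPT}+12\eta.\qquad∎$$

### 5.2 Branching Designs

For the lower bounds we construct distributions under which choosing an upper boundary amounts to choosing a path in a binary tree. Each wrong turn costs the same small amount of coverage, and each turn is equally hard to learn.

Let $x$ be uniform on $[0,1)$, with octal digits $x_1,x_2,\dots$. Fix a depth $J$ and a gap $\nu\in(0,1]$, and put $r_j=\nu8^{-j}$. Suppose each $x$ is given:

* a nonempty set of *routes* $\mathcal R(x)\subseteq\{0,1\}^J$;
* a *height* $y(x,z)\in[1/5,4/5]$ for each route $z$;
* a set of *scored depths* $K(x)\subseteq\{1,\dots,J\}$.

A *key* $\sigma$ assigns a bit to every pair of prefixes $(x_{<j},z_{<j})$ with $j\le J$. The number of mistakes of a route is
$$M_\sigma(x,z)=\#\{j\in K(x):z_j\ne\sigma(x_{<j},z_{<j})\}.$$
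Let $I(x,z_{\le j})$ be the convex hull of the heights of all routes extending $z_{\le j}$. We call this structure a **design** if:

* **(D1)** for every $j\in K(x)$, the hulls of distinct length-$j$ prefixes are at distance at least $2r_j$;
* **(D2)** $\mathbb E|K(x)|\ge J/4$;
* **(D3)** every key admits routes $z^\sigma(x)$ such that $\mathbb EM_\sigma(x,z^\sigma(x))\le J/1000$ and $b_\sigma(x):=y(x,z^\sigma(x))$ has mean $1/2$.

**Lemma 8.** *Let $\epsilon\le\epsilon_0$, and take a design of depth $J=\lfloor\frac12\log_8(1/\epsilon)\rfloor$ and gap $\nu\ge1/(600\sqrt J)$. Let $\mathcal X$ consist of $N$ blocks, each a copy of $[0,1)$, with offsets $o_i\in[0,1-2B]$. Suppose $\mathcal B$ contains $(i,x)\mapsto o_i$, and contains $(i,x)\mapsto o_i+2B\,b_{\sigma_i}(x)$ for all keys $\sigma_1,\dots,\sigma_N$. Then*
$$m_{\mathcal B}(B,\epsilon,1/2)\ge c\,\nu NJ^2/\epsilon^2.$$

*Proof.* **The distributions.** For $j\in K(x)$, define a bump $\psi_{x,z_{\le j}}$ on $[0,1]$ as follows. It equals one within distance $r_j/2$ of $I(x,z_{\le j})$, equals zero at distance $r_j$ or more, and is linear on the two ramps in between. Each bump vanishes at $0$ and $1$, and $\int(\psi')^2=4/r_j$.

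By (D1), the bumps that are positive at a given point $v$ all belong to prefixes of a single route. Fix such a route $z(x,v)$, without reference to any key. Wherever a deeper bump is positive, the bumps of its ancestors are flat. Hence the ramps of distinct bumps are disjoint. Define
$$\Psi_\sigma(x,v)=\sum_{j\in K(x)}\sum_{z_{\le j}}\mathbf 1\{z_j=\sigma(x_{<j},z_{<j})\}\,\psi_{x,z_{\le j}}(v),$$
where the inner sum is over prefixes of routes. Then $|\partial_v\Psi_\sigma|\le2/r_J$, and
$$0\le\Psi_\sigma(x,v)\le|K(x)|-M_\sigma(x,z(x,v)),\qquad \Psi_\sigma(x,y(x,z))=|K(x)|-M_\sigma(x,z). \tag{5}$$

Put $\tau=1000\epsilon/J$. Since $8^{-J}\ge\sqrt\epsilon$, we have $\tau\le r_J/8$ when $\epsilon_0$ is small. For $\boldsymbol\sigma=(\sigma_1,\dots,\sigma_N)$, let $D_{\boldsymbol\sigma}$ draw $(i,x)$ uniformly and set $Y=o_i+2BV$. Here $V$ has an atom of mass $1/2$ at zero, and on $(0,1]$ it has density
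$$\tfrac12+\tau\,\partial_v\Psi_{\sigma_i}(x,v)\in[\tfrac14,\tfrac34].$$

**Excess error counts mistakes.** Given a prediction at $(i,x)$, intersect it with $[o_i,o_i+2B]$ and rescale it to an interval $I\subseteq[0,1]$. Let $u$ be the right endpoint of $I$, or zero if $I$ is empty, and set $\hat z=z(x,u)$. Since $\Psi\ge0$,
$$\mathbb P[V\in I\mid i,x]\le\tfrac12+\tfrac12|I|+\tau\Psi_{\sigma_i}(x,u),$$
with equality when $I=[0,u]$.

A predictor within budget has $\mathbb E|I|\le1/2$. The predictor $[o_i,\ o_i+2Bb_{\sigma_i}(x)]$ belongs to $\mathcal F(\mathcal B)$ and has $\mathbb E|I|=1/2$, so it spends exactly $B$. By (5) and (D3), every $f$ with $W(f)\le B$ satisfies
$$\mathcal L(f)-\mathrm{OPT}\ge\tau\big(\mathbb EM_{\sigma_i}(x,\hat z)-J/1000\big). \tag{6}$$

**Mistakes cannot be avoided.** Draw $\boldsymbol\sigma$ uniformly, and run a learner on $m\le c\nu N/\tau^2$ examples. Fix a test point $(i,x)$ with $|K(x)|\ge J/8$. We claim that
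$$\mathbb P[M_{\sigma_i}(x,\hat z)\le J/32]\le e^{-J/200}. \tag{7}$$

Fix a route $z$, and let $E_z$ be the event that $\hat z=z$ and $M_{\sigma_i}(x,z)\le J/32$. Obtain $\boldsymbol\sigma'$ by resampling the $J$ bits $\sigma_i(x_{<j},z_{<j})$. Let $\mathbb Q$ be the experiment in which the training sample comes from $D_{\boldsymbol\sigma'}$ instead of $D_{\boldsymbol\sigma}$. Under $\mathbb Q$, the route $\hat z$ has its original law and is independent of the $J$ original bits. So Hoeffding's inequality gives
$$\mathbb Q[E_z]\le\mathbb P[\hat z=z]\,e^{-|K(x)|/8}\le \mathbb P[\hat z=z]\,e^{-J/64}.$$

The $j$th resampled bit affects at most two bumps, and only at inputs of total probability at most $8^{-(j-1)}/N$. Since ramps are disjoint and densities are at least $1/4$,
$$\chi^2(D_{\boldsymbol\sigma}\|D_{\boldsymbol\sigma'})\le\frac{4\tau^2}{N}\sum_{j=1}^J8^{-(j-1)}\frac{8}{r_j}=\frac{256J\tau^2}{\nu N}.$$
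Write the likelihood ratio of one example as $1+t$. Then $t\in[-1,2]$, and $t$ has mean zero under $D_{\boldsymbol\sigma'}$. On that range, $(1+t)^{100}\le1+100t+Ct^2$. Consequently, for small enough $c$,
$$\mathbb E_{\mathbb Q}\Big(\frac{d\mathbb P}{d\mathbb Q}\Big)^{100}\le\exp\Big(\frac{CmJ\tau^2}{\nu N}\Big)\le e^{J/4}.$$
Hölder's inequality gives $\mathbb P[E_z]\le e^{J/400}\,\mathbb Q[E_z]^{0.99}$. There are at most $2^J$ routes, so $\sum_z\mathbb P[\hat z=z]^{0.99}\le2^{J/100}$. Therefore
$$\sum_z\mathbb P[E_z]\le\exp\Big(J\Big(\frac1{400}+\frac{\ln2}{100}-\frac{0.99}{64}\Big)\Big)\le e^{-J/200},$$
which proves (7).

By (D2), the test points with $|K(x)|\ge J/8$ have probability at least $1/7$. By (7) and Markov's inequality, the following holds with probability at least $1-2e^{-J/200}>1/2$ over the keys and the training: on such a test point, the learned predictor makes more than $J/32$ mistakes with probability at least $1/2$.

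In that case $\mathbb EM_{\sigma_i}(x,\hat z)\ge J/448$. By (6), the predictor either overspends or has excess error greater than $\tau J/1000=\epsilon$. Hence the learner fails with probability above $1/2$ for some fixed $\boldsymbol\sigma$. ∎

### 5.3 Lower Bounds

It remains to exhibit two designs. Both use the offsets $0,2B,\dots,2B(F-1)$, where $F=\lfloor1/(2B)\rfloor\ge1/(4B)$.

Define a *shuffle* to be a map $\pi:[0,1)\to[0,1)$ that replaces each digit $x_j$ by $(x_j+4z_j)\bmod 8$. Here $z_j\in\{0,1\}$ is a function of $x_{<j}$ and is identically zero for large $j$. A shuffle permutes octal cells by translations, so it preserves Lebesgue measure. The following is proved in the supplementary material.

**Lemma 9.** *Let $\mathcal S$ consist of the zero function and all functions $\frac14+\frac12\pi$ with $\pi$ a shuffle. Then $\mathcal S$ has threshold dimension at most $5$.*

*Proof of Theorem 1(b).* Allow all routes and score all depths. Let $y(x,z)=\frac14+\frac12x^z$, where $x^z$ is obtained from $x$ by adding $4z_j$ modulo $8$ to the $j$th digit for each $j\le J$.

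If two routes first differ at depth $i\le j$, their values $x^z$ lie in two depth-$i$ octal cells separated by three other cells. So the hulls are at distance at least $\frac32\,8^{-j}$, and (D1) holds with $\nu=1/2$. Condition (D2) is immediate. For (D3), follow the key by setting $z_j=\sigma(x_{<j},z_{<j})$. This makes no mistakes and defines a shuffle, so $b_\sigma$ lies in $\mathcal S$ and has mean $1/2$.

Use $\lfloor k/5\rfloor$ blocks for each offset. Let $\mathcal B$ consist of the functions whose restriction to each block $i$ lies in $o_i+2B\mathcal S$. For any $\theta$, the threshold classifiers can vary only on the blocks of one offset. So the threshold dimension is at most $5\lfloor k/5\rfloor\le k$. Apply Lemma 8 with $N=F\lfloor k/5\rfloor$. ∎

Monotone functions cannot jump downward, so their routes must lie closer together. The next design achieves a gap of order $J^{-1/2}$.

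*Proof of the lower bound in Theorem 2.* Let $\varphi$ be the $8$-periodic piecewise linear function through $(0,0)$, $(2,2)$, $(6,-2)$ and $(8,0)$. Put $\varphi_j(x)=8^{-j}\varphi(8^jx)$, so that
$$|\varphi_j(x)|=\operatorname{dist}(x,\,4\cdot8^{-j}\mathbb Z)\le2\cdot8^{-j}.$$
In particular, $|\varphi_j(x)|$ is nonincreasing in $j$. Call the digits $1,2,5,6$ *good*. If $x_j$ is good, then $|\varphi_j(x)|\ge8^{-j}$.

Call depth $j$ *live* if $j=1$ or $x_{j-1}$ is good. The routes are the vectors $z$ that vanish at all depths that are not live. The scored depths are the live $j$ for which $x_j$ is good, so (D2) holds. With $\alpha=1/(100\sqrt J)$, set
$$y(x,z)=\frac14+\frac12\Big(x+\alpha\sum_{j\le J}z_j\varphi_j(x)\Big).$$

For (D1), let $j$ be scored and let two prefixes first differ at $i\le j$. Let $t$ be the first index $t\ge i$ with $x_t$ good, so that $t\le j$. None of the depths $i+1,\dots,t$ is live. Hence each of the two depth-$i$ hulls has length at most
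$$\frac\alpha2\sum_{n>t}2\cdot8^{-n}=\frac\alpha7\,8^{-t}.$$
These hulls are translates of each other by $\frac\alpha2|\varphi_i(x)|\ge\frac\alpha2\,8^{-t}$. Their distance is therefore at least $\frac5{14}\alpha8^{-j}$, and (D1) holds with $\nu=\alpha/6=1/(600\sqrt J)$.

For (D3), write $R_j=\sum_{i\le j}z_i\varphi_i'(x)$. Follow the key at live depths until the first time that $\alpha|R_j|\ge1/2$, and use zeros afterwards. Then $z_j$ depends only on $x_{<j}$, while $\varphi_j'(x)$ is a fair sign determined by $x_j$. So $R_j$ is a martingale with $\mathbb ER_J^2\le J$. By the maximal inequality, stopping has probability at most $4\alpha^2J<1/1000$. Mistakes occur only after stopping, so their mean is at most $J/1000$.

On each octal cell of depth $j-1$, the bit $z_j$ is constant, and $\varphi_j$ has mean zero and vanishes at both ends. Hence $b_\sigma$ is continuous and has mean $1/2$. Its slope is $(1+\alpha R_J)/2$, which is nonnegative because $\alpha|R_J|\le1/2+\alpha$. So $b_\sigma$ is nondecreasing.

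On each of the $k$ copies of the line, place $F$ blocks from left to right in increasing order of offset. All the functions required by Lemma 8 then extend to members of $\mathcal M_k$. Taking $N=kF$ gives the bound $c\,kJ^{3/2}/(B\epsilon^2)$. ∎

## 6 Discussion

For bounded labels and a positive budget, thresholds do control the sample complexity of prediction intervals, as proposed in [14]. Compared with agnostic binary classification, the worst-case overhead is of order $\log^2(1/\epsilon)/B$. Generalization comes from the budget, which forces an optimal predictor to have little label mass just outside its boundaries.

Several questions remain. If thresholds are pooled over all $\theta$, our results place the worst-case power of the logarithm between $3/2$ and $2$ without determining it. We have not optimized the constants or the dependence on $\delta$. The lower bounds use the fact that each prediction is a single interval, so arbitrary prediction sets may behave differently. Finally, our guarantees are statistical, and we do not claim that (1) can be solved efficiently for general classes.

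## References

1. S. Aiyer, Y. Mansour, S. Moran, H. Shao, T. Waknine. Scale-sensitive shattering: learnability and evaluability at optimal scale. arXiv:2605.13684, 2026.
2. M. Ajtai, J. Komlós, G. Tusnády. On optimal matchings. *Combinatorica*, 1984.
3. N. Alon, S. Ben-David, N. Cesa-Bianchi, D. Haussler. Scale-sensitive dimensions, uniform convergence, and learnability. *J. ACM*, 1997.
4. N. Alon, S. Hanneke, S. Moran, T. Waknine. Uniform convergence at optimal rate and scale. arXiv:2610.24336, 2026.
5. M. Anthony, P. Bartlett. Function learning from interpolation. *Combin. Probab. Comput.*, 2000.
6. S. Boucheron, O. Bousquet, G. Lugosi. Theory of classification: a survey of some recent advances. *ESAIM Probab. Stat.*, 2005.
7. H. Chen, Z. Huang, H. Lam, H. Qian, H. Zhang. Learning prediction intervals for regression: generalization and calibration. *AISTATS*, 2021. arXiv:2102.13625.
8. R. M. Dudley. Universal Donsker classes and metric entropy. *Ann. Probab.*, 1987.
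9. J. Fan, J. Ge, D. Mukherjee. UTOPIA: universally trainable optimal prediction intervals aggregation. arXiv:2306.16549, 2023.
10. D. Haussler. Sphere packing numbers for subsets of the Boolean $n$-cube with bounded Vapnik–Chervonenkis dimension. *J. Combin. Theory A*, 1995.
11. T. Leighton, P. Shor. Tight bounds for minimax grid matching with applications to the average case analysis of algorithms. *Combinatorica*, 1989.
12. Y. Min, Y. Lu, L. Li, Z. Zhang, J. Teng. Questioning the coverage-length metric in conformal prediction: when shorter intervals are not better. arXiv:2601.21455, 2026.
13. W. Polonik. Minimum volume sets and generalized quantile processes. *Stochastic Process. Appl.*, 1997.
14. N. Rosenfeld, Y. Mansour, E. Yom-Tov. Discriminative learning of prediction intervals. *AISTATS*, 2018. arXiv:1710.05888.
15. M. Rudelson, R. Vershynin. Combinatorics of random processes and sections of convex bodies. *Ann. of Math.*, 2006.
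16. C. Scott, R. Nowak. Learning minimum volume sets. *JMLR*, 2006.
17. M. Talagrand. *Upper and Lower Bounds for Stochastic Processes.* Springer, 2014.

# Supplementary Material

## A Counting Threshold Patterns

*Proof of Lemma 3.* Locate each $b(x_i)$ among the thresholds by binary search, in rounds $j=0,\dots,\lfloor\log_2q\rfloor$. Given the earlier answers, round $j$ involves at most $2^j$ groups of points, and each group is compared with a single threshold. By the pigeonhole principle, the possible answer vectors for that round have VC dimension at most $k2^j$.

By the Sauer–Shelah lemma, there are at most $\big(e(1+n/(k2^j))\big)^{k2^j}$ such vectors. The logarithm of the total count is thus at most
$$\sum_jk2^j\Big(1+\log\Big(1+\frac n{kq}\Big)+\log\frac q{2^j}\Big)\le Ckq\log\Big(2+\frac n{kq}\Big).\qquad∎$$

## B Approximating the Base Class

*Proof of Lemma 4.* **General classes.** Under any distribution, a family of sets of VC dimension at most $k$ has an $L_1$ cover of radius $t\le1/4$ and size at most $\exp(Ck\log(1/t))$ [10].

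Fix $n$, and run an approximate binary search for $b$ in rounds $j=0,\dots,n-1$. At the start of round $j$, the space is partitioned into $2^j$ cells, indexed by the dyadic subintervals of $[0,1]$ of length $2^{-j}$. Consider a cell whose interval has midpoint $\theta$. Split it by a set that approximates $\{b\ge\theta\}$ to within $4^{j-n}$ under $\mu$ conditioned on the cell. This set is chosen from a cover that depends only on the cell and $\theta$. Null cells are split in a fixed way. After the last round, assign to each cell the midpoint of its interval.

Let $\mathcal N_n$ be the set of possible outputs. Then
$$\log|\mathcal N_n|\le\sum_{j<n}Ck2^j(n-j)\le Ck2^n.$$
The points first misdirected in round $j$ have measure at most $4^{j-n}$, and the error at each of them is at most $2^{-j}$. Hence
$$e_n(b)\le2^{-n}+\sum_{j<n}4^{j-n}2^{-j}\le2\cdot2^{-n}.$$

**Monotone classes.** We use the following case of the ellipsoid theorem [17, Sec. 4.1]. The set $\mathcal E=\{t\in\ell_2:\sum_ii^2t_i^2\le1\}$ has partitions $\mathcal A_n$ into at most $2^{2^n}$ cells such that
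$$\sum_{n\ge0}\big(2^n\operatorname{diam}\mathcal A_n(t)\big)^2\le C\qquad\text{for all }t\in\mathcal E,$$
where $\mathcal A_n(t)$ is the cell containing $t$.

First let $k=1$. Compose $b$ with the quantile function of $\mu$, and complete the resulting graph to a monotone curve from $(0,0)$ to $(1,1)$. Rotating by $45^\circ$ turns this curve into the graph of a $1$-Lipschitz function $h_b$ on $[0,\sqrt2]$ that vanishes at both ends. Rotation preserves the area between two curves, so
$$\|b-b'\|_{L_1(\mu)}=\|h_b-h_{b'}\|_1\le C\|h_b-h_{b'}\|_2.$$
By Parseval's identity for $h_b'$, the sine coefficients of $h_b$ lie in a fixed multiple of $\mathcal E$. Pull the partitions back to $\mathcal M_1$, and let $\mathcal N_n$ contain one function from each nonempty cell. Then $\sum_n(2^ne_n(b))^2\le C$, and Cauchy–Schwarz gives the claim with $\beta=1/2$.

For general $k$, take the product of the sets built for the $k$ conditional distributions. Then $e_n(b)$ is a weighted average of the $k$ individual distances, so the same bound holds. ∎

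## C Thresholds of Shuffles

*Proof of Lemma 9.* Fix $n$ distinct points. We count their labelings by $\mathbf 1\{\pi(x)\ge\theta\}$, where only $\theta\in[0,1)$ needs attention.

Put $x^*=\pi^{-1}(\theta)$, so that $x_j^*\in\{\theta_j,\theta_j+4\}$ modulo $8$ for every $j$. Suppose $x$ first differs from $x^*$ at digit $j$. Then $\pi(x)$ first differs from $\theta$ at digit $j$, where its digit is $(x_j+\theta_j-x_j^*)\bmod8$. So the label of $x$ is determined by $j$, $x_j$ and $x_j^*$.

Let $\Gamma$ be the set of given points that share the longest prefix with $x^*$. The nonempty subsets cut out by prefixes form a laminar family, so there are at most $2n-1$ possibilities for $\Gamma$. A point outside $\Gamma$ first differs from $x^*$ at a position where the points of $\Gamma$ still agree with $x^*$. Its label is therefore determined by $\Gamma$.

If $\Gamma$ is a single point, it has two possible labelings. Otherwise, its points all first differ from $x^*$ at the same position $j$, and there are two cases.

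* If they share their $j$th digit, they receive a common label, which gives two labelings.
* If they do not, then $j$ is the first position at which they differ from one another. So $j$ is determined by $\Gamma$, and the two possible values of $x_j^*$ give two more labelings.

Including the zero function, there are at most $4(2n-1)+1$ labelings in total. For $n=6$ this is $45<2^6$, so no six points are shattered. ∎
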